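# When to update? An optimal exploration clock for delayed nonparametric bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In randomized allocation with delayed rewards, the exploration probability can be updated in every round or whenever a reward arrives. We study a third rule, which updates it only when the reward of an *exploratory* pull arrives. This rule needs neither the delay distributions nor the horizon. On a nonparametric class that includes problems whose best-arm regions have finite perimeter, it is rate optimal up to a logarithmic factor, among all strategies, for every stochastically monotone sequence of delay distributions with unbounded expected feedback. The bounds match at every horizon for identically distributed or shrinking delays. For growing delays they match along infinitely many horizons, which is all that is possible in general. Late rewards and lost rewards give different optimal rates even when they arrive equally often. As a consequence, every clock based on time and arrival counts alone loses a polynomial factor for some delay distributions.

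## 1 Introduction

A contextual bandit strategy must try arms that look inferior, because such an arm may be best on a small, unexplored part of the covariate space. Randomized allocation (Yang and Zhu, 2002) does so with a probability taken from a decreasing sequence. When rewards are delayed, one has to decide what moves the strategy along that sequence. Arya and Yang (2020b) compare two choices: strategy $\eta_1$ advances in every round, and strategy $\eta_2$ advances when a reward is observed. They give conditions for strong consistency and show through examples that either can be the better one.

We ask whether there is a best clock. Can one updating rule, knowing nothing about the delays, attain the worst-case regret rate of a strategy designed for them?

For monotone delays the answer is yes. The rule, called $\eta_3$, advances when an exploratory reward arrives. Its mean exploration probability follows the solution of a deterministic recursion. Under one fixed prior, the per-round regret of *every* strategy satisfies the same recursion as an inequality, up to a constant. Comparing the two gives optimality.

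The gain can be polynomial. Consider two covariates and best-arm regions of finite perimeter, and suppose that the $j$th reward arrives at time $j^2$. With the sequence that is optimal without delays, $\eta_1$ explores too little, $\eta_2$ explores too much, and both have worst-case regret $n^{5/6}$ up to logarithms. Strategy $\eta_3$ attains the optimal order $n^{4/5}$. If rewards arrive equally often because most of them are lost, the optimal order is $n^{5/6}$, and $\eta_3$ attains that as well.

## 2 Setup and related literature

There are $\ell\ge2$ arms. In round $j$ we see $X_j\in[0,1]^d$ and pull arm $I_j$. The reward
$$Y_j=f_{I_j}(X_j)+\zeta_j$$
arrives at time $t_j=j+d_j$, where $d_j\in\{0,1,\dots,\infty\}$. It can be used in round $n$ if $t_j<n$. Write
$$p_{j,n}=P(t_j<n),\qquad \tau_n=\#\{j:t_j<n\}.$$
A *strategy* chooses $I_n$ from $X_1,\dots,X_n$, private randomness, and the triples $(j,t_j,Y_j)$ with $t_j<n$. In our lower bounds it may depend on the delay distributions.

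Let $\mathcal D_k$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-k}$. Fix $L>0$ and $0<\beta\le d/2$. The class $\mathcal F$ consists of the continuous maps $f=(f_1,\dots,f_\ell):[0,1]^d\to[0,1]^\ell$ with the following property. There is a measurable best-arm rule $g^*(x)\in\arg\max_i f_i(x)$, and for every $k\ge0$ a rule $g_k$ that is constant on the cubes of $\mathcal D_k$, such that
$$\operatorname{Leb}\{g_k\ne g^*\}\le L2^{-k\beta}.\tag{1}$$
No modulus of continuity or margin condition is imposed. With $f^*=\max_i f_i$, the worst-case regret is
$$R_n(\eta)=\sup_{f\in\mathcal F}E\sum_{j=1}^n\big(f^*(X_j)-f_{I_j}(X_j)\big).$$

If the regions $\{g^*=i\}$ have finite perimeter, then (1) holds with $\beta=1$ and $L$ proportional to their total perimeter. Indeed, if they fill fractions $q_i$ of a cube $B\in\mathcal D_k$, the most frequent label is wrong on a fraction at most $\sum_i q_i(1-q_i)$. The $L_1$ Poincaré inequality bounds $\operatorname{Leb}(B)q_i(1-q_i)$ by $C_d2^{-k}$ times the perimeter of region $i$ inside $B$, and we sum over cubes. After rescaling the rewards, all four two-dimensional simulation setups of Arya and Yang (2020b) are of this type.

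Consistency of randomized allocation under delays was studied by Arya and Yang (2020a,b). Without delays, Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) give minimax rates for Hölder rewards, and Bibaut et al. (2020) bound the regret of $\epsilon$-greedy for large policy classes. For delayed stochastic bandits, regret bounds are stated through a constant delay (Dudík et al., 2011), outstanding feedback (Joulani et al., 2013), delay quantiles (Lancewicki et al., 2021), or total delay (Liu et al., 2026). Xiang et al. (2026) show, in bandit convex optimization, that the placement of delays can change the minimax regret when such summaries are fixed. Our bounds are specific to each sequence of delay distributions, and we know of no earlier optimality theorem for an exploration clock under delays.

Several ingredients have precedents. Without delays, $\eta_3$ is essentially the Epoch-Greedy algorithm of Langford and Zhang (2007), which matches exploration to the current error bound. Gur and Momeni (2019) run $\epsilon$-greedy on a virtual clock advanced by auxiliary observations. The proof of Theorem 1(b) is a balancing argument in the spirit of ski rental (Karlin et al., 1988). Our estimator is a variant of the penalized dyadic trees of Scott and Nowak (2006). The lower bound combines hidden small regions, as in Foster et al. (2021), with a prior on infinitely many scales, as in Antos et al. (2000).

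## 3 The proposed strategy

Put
$$a=\beta/d\in(0,\tfrac12],\qquad \varphi(s)=(1+s)^{-a}.$$
Let $\xi_j\in\{0,1\}$ indicate whether round $j$ is exploratory, and let
$$K_n=\#\{j:\xi_j=1,\ t_j<n\}$$
count the exploratory rewards available in round $n$.

### 3.1 Algorithm

In round $n$, strategy $\eta_3$ proceeds as follows.

**Step 1. Read the clock.** Set $\varepsilon_n=\varphi(K_n)$.

**Step 2. Estimate the best arm.** Fit a rule $\hat g_n$ to the $K_n$ available exploratory observations, using the tree method of Section 4.2.

**Step 3. Select and pull.** With probability $\varepsilon_n$, set $\xi_n=1$ and pull a uniformly random arm. Otherwise set $\xi_n=0$ and pull $\hat g_n(X_n)$.

More generally, a *randomized allocation strategy* follows these steps with two freedoms. The probability $\varepsilon_n$ may be any function of $n$, the earlier $\xi_j$, and the pairs $(j,t_j)$ with $t_j<n$. The rule $\hat g_n$ may be any estimator based on the available exploratory observations. Some restriction on the estimator is needed to compare clocks, since otherwise Step 2 could carry out its own exploration.

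We call the clock *count-based* if $\varepsilon_n$ is a fixed function of $(n,\tau_1,\dots,\tau_n)$. The clocks $\varepsilon_n=\pi_n$ of $\eta_1$ and $\varepsilon_n=\pi_{\tau_n}$ of $\eta_2$ are count-based for every sequence $\{\pi_k\}$. So is any rule that switches between them according to the arrival counts.

## 4 Optimality of the proposed strategy

**Assumption 1.** The covariates are i.i.d. with a density between positive constants $\underline c$ and $\bar c$.

**Assumption 2.** The errors are i.i.d. and centered, with $E|\zeta_j|^m\le\frac{m!}{2}v_0b_0^{m-2}$ for all integers $m\ge2$.

**Assumption 3.** The delays are independent, but need not be identically distributed. Delays, covariates, errors and private randomness are mutually independent.

These assumptions hold throughout. All lower bounds are for standard normal errors. Unless stated otherwise, constants depend only on $d,\ell,\beta,L,\underline c,\bar c,v_0,b_0$, and not on $n$ or the delay distributions.

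For a nonnegative sequence $x$, let $\sigma_n(x)=\sum_{j<n}x_jp_{j,n}$. Define recursively
$$\rho_n=\varphi(\sigma_n(\rho)),\qquad \Psi_n=\sum_{m\le n}\rho_m.\tag{2}$$
The sequence $\sigma_n(\rho)$ is nondecreasing, so $\rho$ is nonincreasing. Hence $1+\sigma_n(\rho)\ge\rho_n(1+E\tau_n)$. Together with $\sigma_n(\rho)\le E\tau_n$, this gives
$$(1+E\tau_n)^{-a}\le\rho_n\le(1+E\tau_n)^{-a/(1+a)}.\tag{3}$$
In particular, $\Psi_n\to\infty$. Finally, let $\Lambda_n=\log^a(en)$ if $a<1/2$, and $\Lambda_n=\log^{3/2}(en)$ if $a=1/2$.

**Theorem 1.** *There are constants $C,c_0>0$ with the following properties.*

*(a) For all delay distributions and all $n$,*
$$R_n(\eta_3)\le C\Lambda_n\Psi_n.$$

*(b) Suppose that $d_j$ is stochastically nonincreasing in $j$, which includes i.i.d. delays. Then every strategy $\eta$ satisfies*
$$R_n(\eta)\ge \tfrac12c_0\Psi_n\quad\text{for all } n.$$

*(c) Suppose that $t_j$ is stochastically nondecreasing in $j$ and $E\tau_n\to\infty$. Then for every strategy $\eta$, the ratios $G_n=R_n(\eta)/(c_0\Psi_n)$ satisfy*
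$$\limsup_{n\to\infty}G_n\ge1,\qquad G_n\Big(\max_{m\le n}G_m\Big)^a\ge1\quad\text{for all }n.$$

Part (c) covers stochastically growing delays, increasing loss probabilities, and any fixed schedule that delivers rewards in order. Its second inequality says that a strategy can beat the benchmark by a factor $\Gamma>1$ at one horizon only after exceeding it by a factor $\Gamma^{1/a}$ at an earlier one.

### 4.1 The exploration clock

The clock is a random feedback loop, since current exploration determines later values of $K_n$. Nevertheless, its mean follows (2) within absolute constants.

**Lemma 1.** *Under $\eta_3$, for all delay distributions and all $n$,*
$$\rho_n/2\le E\varphi(K_n)\le3\rho_n.$$

*Proof.* Fix $n$ and let $\mathcal G_j$ be generated by $(\xi_i,t_i)_{i\le j}$. Then $K_j$ is $\mathcal G_{j-1}$-measurable. Given $\mathcal G_{j-1}$, the variable $\xi_j1\{t_j<n\}$ is Bernoulli with mean $\varphi(K_j)p_{j,n}$. Put $V_n=\sum_{j<n}\varphi(K_j)p_{j,n}$. A Bernoulli variable $W$ with mean $q$ satisfies $Ee^{-W}\le e^{-q/2}$, so successive conditioning gives
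$$EK_n=EV_n,\qquad Ee^{V_n/2-K_n}\le1.$$
Let $Z_n=(1+V_n)/(1+K_n)$. If $Z_n>z\ge2$, then $V_n/2-K_n>(z-1)/2$. Thus $P(Z_n>z)\le e^{-(z-1)/2}$ for $z\ge2$. Integrating yields $EZ_n^2\le4+16e^{-1/2}<16$, so $\|Z_n\|_{1/(1-a)}\le4$.

Set $Q_j=(1+K_j)/(1+\sigma_j(\rho))$ and $Q_0=1$. Since $\varphi(K_j)=\rho_jQ_j^{-a}$,
$$\frac{1+V_n}{1+\sigma_n(\rho)}=\sum_{j=0}^{n-1}w_jQ_j^{-a},\qquad w_0=\frac1{1+\sigma_n(\rho)},\quad w_j=\frac{\rho_jp_{j,n}}{1+\sigma_n(\rho)}.$$
The weights are deterministic and sum to one.

Fix $N$, and let $u=\max_{0\le j\le N}EQ_j$ and $v=\max_{0\le j\le N}EQ_j^{-1}$. Both are finite and at least one. For $n\le N$, Jensen's inequality gives
$$EQ_n=\sum_jw_jEQ_j^{-a}\le v^a.$$
Convexity of $1/x$, followed by Hölder's inequality, gives
$$EQ_n^{-1}=E\frac{Z_n}{\sum_jw_jQ_j^{-a}}\le\sum_jw_jE[Z_nQ_j^a]\le4u^a.$$
Therefore $u\le v^a$ and $v\le4v^{a^2}$. It follows that $u\le v^a\le4^{a/(1-a^2)}<3$. Finally, $E\varphi(K_n)=\rho_nEQ_n^{-a}$ lies between $\rho_nu^{-a}$ and $\rho_nv^a$, again by Jensen's inequality. ∎

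### 4.2 Dyadic tree method

Suppose we have $k\ge1$ i.i.d. observations $(X,I,Y)$, with $I$ uniform and independent of $X$. Let $J$ be the largest integer with $2^{Jd}\le k/\log(ek)$. For a cube $B$ and an arm $i$, let $\hat\mu_i(B)$ be the sample mean of $\ell Y1\{I=i,X\in B\}$. Its expectation is $\mu_i(B)=E[f_i(X)1\{X\in B\}]$. Put
$$\delta_h=A\sqrt{2^{-hd}\log(ek)/k},$$
where the constant $A$ is chosen in the proof below.

A *labelling* $u$ assigns an arm to each cube in $\mathcal D_0\cup\dots\cup\mathcal D_J$. Writing $B^+$ for the parent of $B$, define
$$\hat W(u)=\sum_{B\in\mathcal D_J}\hat\mu_{u(B)}(B),\qquad \operatorname{pen}(u)=2\sum_{h=1}^J\delta_h\,\#\{B\in\mathcal D_h:u(B)\ne u(B^+)\}.$$
Let $\hat u$ maximize $\hat W-\operatorname{pen}$, and let $\hat g$ use its labels on $\mathcal D_J$. One dynamic programming pass from the leaves to the root finds $\hat u$. For $k=0$, take $\hat g\equiv1$.

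**Lemma 2.** *For $f\in\mathcal F$, $k\le n$ and an independent covariate $X$,*
$$E[f^*(X)-f_{\hat g(X)}(X)]\le C\Lambda_n\varphi(k).$$

*Proof.* The case $k=0$ is trivial. We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $k$ i.i.d. variables have $m$th absolute moments at most $\frac{m!}2wb^{m-2}$ for $m\ge2$, their average differs from its mean by more than $\sqrt{2wz/k}+bz/k$ with probability at most $2e^{-z}$.

For $B\in\mathcal D_h$, the summands of $\hat\mu_i(B)$ satisfy this condition with $w=C2^{-hd}$ and $b=C$. Take $z=2\log(ek)$, and note that $\log(ek)/k\le2^{-hd}$ for $h\le J$. There are at most $2\ell k$ pairs $(i,B)$. So for a sufficiently large constant $A$, with probability at least $1-\ell/k$, the errors $\nu_i=\hat\mu_i-\mu_i$ satisfy
$$|\nu_i(B)|\le\delta_h\quad\text{for all } i,\ h\le J,\ B\in\mathcal D_h.$$

Work on this event. Define $W$ like $\hat W$, with $\mu$ in place of $\hat\mu$. Each $\nu_i$ is additive, so with $B_0=[0,1]^d$,
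$$\hat W(u)-W(u)=\nu_{u(B_0)}(B_0)+\sum_{h=1}^J\sum_{B\in\mathcal D_h}\big(\nu_{u(B)}(B)-\nu_{u(B^+)}(B)\big).$$
Hence $|\hat W(u)-W(u)|\le\delta_0+\operatorname{pen}(u)$ for every $u$. By the definition of $\hat u$,
$$W(\hat u)\ge W(u)-2\operatorname{pen}(u)-2\delta_0.$$

Take $u=g_h$ on $\mathcal D_h$, with $g_h$ as in (1). Then $Ef^*(X)-W(u)\le\bar cL2^{-J\beta}$. At most $C2^{h(d-\beta)}$ labels at level $h$ differ from their parent's label. The excess risk is therefore at most
$$C2^{-J\beta}+C\sqrt{\frac{\log(ek)}k}\sum_{h=0}^J2^{h(d/2-\beta)}.$$
This is at most $C(\log(ek)/k)^a$ if $a<1/2$, and at most $Ck^{-1/2}\log^{3/2}(ek)$ if $a=1/2$. The exceptional event contributes at most $\ell/k$. ∎

*Proof of Theorem 1(a).* Consider any randomized allocation strategy that uses this estimator. The indicators $\xi_j$ depend only on arrival times and private coins. Conditionally on all indicators and arrival times, the $K_m$ available exploratory observations are therefore i.i.d. and independent of $X_m$. Lemma 2 gives
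$$R_n(\eta)\le C\Lambda_n\sum_{m\le n}E[\varepsilon_m+\varphi(K_m)].\tag{4}$$
For $\eta_3$ we have $\varepsilon_m=\varphi(K_m)$, and Lemma 1 completes the proof. ∎

### 4.3 Lower bounds for all strategies

The next lemma says that information has to be paid for with earlier regret. It is proved in the Appendix.

**Lemma 3.** *There is $c_0\in(0,1]$ such that, for all delay distributions and every strategy $\eta$, some sequence $r_n\in[0,1]$ satisfies*
$$\sum_{m\le n}r_m\le R_n(\eta),\qquad r_n\ge c_0\varphi(\sigma_n(r))\quad\text{for all }n.\tag{5}$$
*If $\eta$ is a randomized allocation strategy, then also*
$$R_n(\eta)\ge c\sum_{m\le n}E[\varepsilon_m+\varphi(K_m)].\tag{6}$$

Put $x_n=r_n/c_0$ and $S_n=\sum_{m\le n}x_m$. Since $r\le x$,
$$x_n\ge\varphi(\sigma_n(x)),\qquad S_n\le R_n(\eta)/c_0.\tag{7}$$
This does not imply $x_n\ge\rho_n$, because larger early terms permit smaller later ones. Monotonicity of the delays controls this effect.

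*Proof of Theorem 1(b).* Consider a first-in-first-out fluid queue. In round $j$, mass $x_j$ joins the queue, and then as much mass as possible, up to $\rho_j$, is removed. Call the round *busy* if some mass remains, and *idle* otherwise. Exactly $\rho_j$ is removed in a busy round. So the sum of $\rho_j$ over busy rounds $j\le n$ is at most $S_n$.

Let $t$ be the $m$th idle round. There are $t-m$ busy rounds before it, and all mass that has joined by round $t$ is removed by round $t$. Suppose that part of $x_j$, with $j<m$, is removed in round $i$. Rounds $j,\dots,i-1$ are then busy, so $j\le i\le j+t-m<t$. As $d_i$ is stochastically no larger than $d_j$,
$$p_{i,t}=P(d_i<t-i)\ge P(d_j<m-j)=p_{j,m}.$$
At most $\rho_i$ is removed in round $i$. Summing over the removed mass gives $\sigma_t(\rho)\ge\sigma_m(x)$, and so $\rho_t\le x_m$ by (7). The idle rounds up to $n$ thus also contribute at most $S_n$. Hence $\Psi_n\le2S_n$. ∎

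*Proof of Theorem 1(c).* Now $p_{j,n}$ is nonincreasing in $j$, and $p_{n,n}=0$. Summation by parts gives
$$\sigma_n(x)=\sum_{j<n}S_j(p_{j,n}-p_{j+1,n}),$$
with nonnegative weights whose sum is at most one. The same identity holds for $\rho$ and $\Psi$. Consequently, for $\Gamma,D\ge0$,
$$S_j\le\Gamma\Psi_j+D\ \text{ for all }j<n\quad\Longrightarrow\quad\sigma_n(x)\le\Gamma\sigma_n(\rho)+D.\tag{8}$$

Suppose that $\limsup G_n<\Gamma<1$. The hypothesis of (8) then holds for all $n$ with one finite $D$. By (3), $\sigma_n(\rho)\to\infty$, so eventually $\sigma_n(x)\le\sigma_n(\rho)$ and $x_n\ge\rho_n$. Since $\Psi_n\to\infty$, this gives $\liminf G_n\ge1$, a contradiction.

For the second claim, take $D=0$ and $\Gamma=\max_{m\le n}G_m$. Here $\Gamma\ge1$, because $x_1\ge1=\rho_1$. By (7) and (8), for every $m\le n$,
$$x_m\ge\varphi(\Gamma\sigma_m(\rho))\ge\Gamma^{-a}\rho_m.$$
Summing gives $G_n\ge\Gamma^{-a}$. ∎

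The same lemmas determine the minimax regret when the horizon and the delay distributions are known, without any monotonicity.

**Corollary 1.** *For all delay distributions and all $n$,*
$$c\mathcal M_n\le\inf_\eta R_n(\eta)\le C\Lambda_n\mathcal M_n,\qquad\text{where}\quad \mathcal M_n=\min_{x\in[0,1]^n}\sum_{m\le n}\big(x_m+\varphi(\sigma_m(x))\big).$$

*Proof.* For the lower bound, take $x=r$ and use (5). For the upper bound, let $K$ be a sum of independent Bernoulli variables. Then
$$E\frac1{1+K}=\int_0^1Ez^K\,dz\le\int_0^1e^{-(1-z)EK}\,dz\le\frac2{1+EK}.$$
Jensen's inequality now gives
$$\varphi(EK)\le E\varphi(K)\le2\varphi(EK).\tag{9}$$
Apply (4) with the deterministic probabilities $\varepsilon_m=x_m$, for which $EK_m=\sigma_m(x)$. ∎

### 4.4 Strategy $\eta_3$ versus strategies $\eta_1$ and $\eta_2$

The following lemma lets us solve (2) by checking a guess.

**Lemma 4.** *If $D^{-1}\le y_n/\varphi(\sigma_n(y))\le D$ for all $n$, then $\Gamma^{-1}\le y_n/\rho_n\le\Gamma$ for all $n$, where $\Gamma=D^{1/(1-a)}$.*

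*Proof.* If the claim holds before $n$, then $1+\sigma_n(y)$ and $1+\sigma_n(\rho)$ agree within a factor $\Gamma$. So $y_n$ and $\rho_n$ agree within a factor $D\Gamma^a=\Gamma$. ∎

Let $0<\kappa\le1$ and $0\le\lambda<1$. Take nondecreasing integers $s_j\ge j$ with $s_j\asymp j^{1/\kappa}$. Consider the model
$$t_j=\begin{cases}s_j&\text{with probability }j^{-\lambda},\\ \infty&\text{otherwise.}\end{cases}\tag{10}$$
Here $E\tau_n\asymp n^\gamma$ with $\gamma=\kappa(1-\lambda)$. In the rest of this section, implied constants may depend on the model.

**Theorem 2.** *Under (10), let*
$$b=\frac{a\gamma}{1+a\kappa}.$$
*Then $R_n(\eta_3)=O(\Lambda_nn^{1-b})$, and no strategy has $R_n(\eta)=o(n^{1-b})$.*

*Proof.* Let $y_n=n^{-b}$. Since $b<1-\lambda$, we have $1+\sigma_n(y)\asymp n^{\kappa(1-\lambda-b)}$. Also $a\kappa(1-\lambda-b)=b$. Lemma 4 gives $\rho_n\asymp n^{-b}$. The probabilities $p_{j,n}=j^{-\lambda}1\{s_j<n\}$ are nonincreasing in $j$, so Theorem 1(a) and (c) apply. ∎

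Without delays the rate is $n^{d/(d+\beta)}$. For a fixed $\gamma\in(0,1)$, two cases of (10) are of particular interest:

- In the *lost* model, $s_j=j$ and $\lambda=1-\gamma$. The exponent is $b_{\rm lost}=a\gamma/(1+a)$.
- In a *late* model, $\lambda=0$ and $\kappa=\gamma$. The exponent is $b_{\rm late}=a\gamma/(1+a\gamma)>b_{\rm lost}$.

Thus the order of $E\tau_n$, through which Arya and Yang state their conditions, does not determine the optimal rate. A late reward comes from an early round, when exploration was frequent, so it is more likely to be exploratory. Arrival counts do not reveal this.

**Theorem 3.** *Fix $\gamma\in(0,1)$ and put $\delta=a(b_{\rm late}-b_{\rm lost})/(1+a)>0$. Let $\eta$ be any randomized allocation strategy with a count-based clock. In the lost model or in some late model, with $b$ the exponent of that model,*
$$\limsup_{n\to\infty}\frac{R_n(\eta)}{n^{1-b+\delta}}>0.$$

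*Proof.* Put $b'=b_{\rm late}-\delta$. Then $b'<\gamma$ and $a(\gamma-b')=b_{\rm lost}-\delta$. We may assume that $R_n(\eta)=O(n^{1-b'})$ in every late model, since otherwise we are done.

Run $\eta$ in the lost model, and let $s'_1<s'_2<\cdots$ be the rounds whose rewards arrive. The strong law gives $\tau_n\sim n^\gamma/\gamma$, so $s'_j\asymp j^{1/\gamma}$ almost surely. For almost every realization, the deterministic arrival times $t_j=s'_j$ therefore define a late model. That model has exactly the realized counts $\tau_n$, and hence exactly the realized probabilities $\varepsilon_n$. Applying (6) in it shows that, almost surely in the lost model,
$$\sum_{j\le n}\varepsilon_j=O(n^{1-b'}).$$
Summation by parts gives $V_n:=\sum_{j<n}\varepsilon_jj^{\gamma-1}=O(n^{\gamma-b'})$ almost surely. Choose a constant $D$ such that $P(V_n\le v_n)\ge3/4$ for all $n$, where $v_n=Dn^{\gamma-b'}$.

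Given $\mathcal G_{j-1}$, the variable $\xi_j1\{t_j=j\}$ has mean $\varepsilon_jj^{\gamma-1}$, and $V_{j+1}$ is $\mathcal G_{j-1}$-measurable. Hence
$$E[K_n1\{V_n\le v_n\}]\le E\sum_{j<n}\xi_j1\{t_j=j\}1\{V_{j+1}\le v_n\}\le v_n.$$
By Markov's inequality, $P(K_n\le4v_n)\ge1/2$. Thus $E\varphi(K_n)\ge cn^{-b_{\rm lost}+\delta}$, and (6) completes the proof. ∎

**Illustration 1.** Take $d=2$, $\beta=1$ and $\gamma=1/2$. Give the two earlier clocks the sequence $\pi_k=(1+k)^{-1/3}$, which is rate optimal without delays, and use the tree estimator throughout. For these clocks the $\xi_j$ are independent given the arrival times. So (4), (6) and (9) give their regrets, and Theorem 2 gives the last two rows. Up to logarithms:

| Clock | Late: $t_j=j^2$ | Lost: observed with probability $j^{-1/2}$ |
|---|---|---|
| $\eta_1$ | $n^{5/6}$ | $n^{11/12}$ |
| $\eta_2$ | $n^{5/6}$ | $n^{5/6}$ |
| $\eta_3$ | $n^{4/5}$ | $n^{5/6}$ |
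| Optimal rate | $n^{4/5}$ | $n^{5/6}$ |

In the late model, $\eta_1$ has $EK_n\asymp n^{1/3}$ and is limited by estimation error. Strategy $\eta_2$ has $\varepsilon_n\asymp n^{-1/6}$ and is limited by the cost of exploration.

**Illustration 2.** Neither qualification in Theorem 1(c) can be removed.

First, the bound need not hold at every horizon. In a late model, explore in exactly the first $\lceil n^{1/(1+a)}\rceil$ rounds. This shows that $\mathcal M_n=O(n^{1/(1+a)}+n^{1-a\gamma})$, which is polynomially smaller than $\Psi_n\asymp n^{1-b_{\rm late}}$. By Theorem 1(c), no single strategy comes within logarithms of the fixed-horizon minimax regret at all horizons. This contrasts with the undelayed case, where geometric doubling preserves polynomial regret bounds (Besson and Kaufmann, 2018).

Second, some monotonicity is needed. Suppose that rewards arrive immediately in rounds that are perfect squares and are otherwise lost. Lemma 4 gives $\rho_n\asymp n^{-a/(2+2a)}$. A strategy that knows this pattern and explores exactly at the squares has regret $O(\Lambda_nn^{1-a/2})$ by (4), which is polynomially smaller than $\Psi_n$.

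## 5 Conclusion

The exploration probability should be updated when an exploratory reward arrives. On $\mathcal F$, this rule attains the optimal rate up to $\Lambda_n$ for all the monotone delay sequences of Theorem 1. Knowing the delay distributions does not improve that rate, and no count-based clock attains it for both late and lost rewards.

The factor $\Lambda_n$ comes only from the estimation step, and we have not determined how much of it is necessary. The strategy needs $\beta$, together with bounds on the design density and the error moments. The results concern worst-case expected regret over $\mathcal F$. We do not claim that forced exploration is optimal on Hölder classes, or that $\eta_3$ is best for every individual reward function. Delays that depend on the covariates, the arms or the rewards remain to be treated.

## Appendix: Proof of Lemma 3

### A.1 The prior

Choose an integer $k_1\ge0$ with $2^{-k_1}/(2^\beta-1)\le\min(L,1/2)$. Put
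$$M_k=2^{kd},\qquad m_k=2^{\lceil k\beta\rceil+k_1}.$$
Choose $k_0\ge1$ such that $m_k\le M_k$ for all $k\ge k_0$.

For each $k\ge k_0$, divide $\mathcal D_k$ into groups of $m_k$ cubes. Independently for every group $T$ at every level, let $\theta_T=\varnothing$ with probability $1/2$, and otherwise let $\theta_T$ be a uniformly chosen cube of $T$. Let $H$ be the union of all selected cubes, and set
$$f_2=1_H,\qquad f_i\equiv\tfrac12\quad(i\ne2).$$
The selected cubes at levels above $k\ge0$ have total volume at most
$$\sum_{h>k}m_h^{-1}\le\min(L,\tfrac12)\,2^{-k\beta}.\tag{11}$$
Each fixed point belongs to $H$ with prior probability at most $\sum_{h\ge k_0}(2m_h)^{-1}\le1/4$.

Let $r_n$ be the Bayes regret in round $n$. Then
$$2r_n=P(I_n=2,\,X_n\notin H)+P(I_n\ne2,\,X_n\in H).\tag{12}$$

The function $f_2$ is discontinuous, but this does not affect the bound. Let $H_h$ be the union of the selected cubes at levels up to $h$, and let $F_h$ be the union of the faces of the cubes in $\mathcal D_h$. Replace $f_2$ by
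$$f_2^{(h)}(x)=\tfrac12+\big(1_{H_h}(x)-\tfrac12\big)\min\{1,\,4^h\operatorname{dist}(x,F_h)\}.$$
This function is continuous, and choosing arm 2 on $H_h$ and arm 1 elsewhere is a best-arm rule. The rule built in the same way from $H_{\min(k,h)}$ satisfies (1), by (11). So the modified problem belongs to $\mathcal F$.

The set $\{f_2^{(h)}\ne f_2\}$ has volume tending to zero as $h\to\infty$. With common randomness, the two problems produce identical runs for $n$ rounds unless a covariate falls in that set. The expected regret under $f$ is therefore at most $R_n(\eta)$ for every realization of $H$. Averaging gives $\sum_{m\le n}r_m\le R_n(\eta)$.

### A.2 Regret in one round

Fix $n$ and define
$$N=\#\{j:t_j<n,\ I_j=2,\ X_j\notin H\}.$$
Let $N(B)$ count those terms with $X_j\in B$. We show that
$$r_n\ge c\,\varphi(EN).\tag{13}$$

Let $k$ be the smallest integer with $k\ge k_0$ and $M_k\ge2EN$. For $B\in\mathcal D_k$ belonging to group $T$, let $P_B^0$ and $P_B^1$ be the laws conditional on $\theta_T=\varnothing$ and on $\theta_T=B$, respectively.

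Condition further on all other selections, the covariates, the arrival times and the private randomness. These have the same distribution under both laws. List the rewards with $t_j<n$ in order of $j$. Each arm $I_j$ with $j\le n$ is determined by the listed rewards with smaller index. A listed reward has the same conditional law under $P_B^0$ and $P_B^1$ unless $I_j=2$ and $X_j$ lies in $B$ but in no other selected cube. In that case the two normal means differ by one.

By the chain rule, the Kullback–Leibler divergence from the first law to the second, for the conditioning variables together with the listed rewards, equals
$$\tfrac12E_B^0N(B)\le EN(B).$$
The inequality holds because $P(\theta_T=\varnothing)=1/2$. The covariate $X_n$ is independent of everything else here, so conditioning on $X_n\in B$ leaves the divergence unchanged. Pinsker's inequality gives
$$P_B^0(I_n=2\mid X_n\in B)+P_B^1(I_n\ne2\mid X_n\in B)\ge1-\sqrt{EN(B)/2}.$$
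Also, $P_B^0(X_n\in H\mid X_n\in B)\le1/4$.

Now split (12) according to the cube containing $X_n$. Keep the event $\theta_T=\varnothing$ in the first term and the event $\theta_T=B$ in the second. Both events have probability at least $1/(2m_k)$, and $P(X_n\in B)\ge\underline c/M_k$. Hence
$$
\begin{aligned}
2r_n&\ge\frac{\underline c}{2m_kM_k}\sum_{B\in\mathcal D_k}\Big[P_B^0(I_n=2,X_n\notin H\mid X_n\in B)+P_B^1(I_n\ne2\mid X_n\in B)\Big]\\
&\ge\frac{\underline c}{2m_kM_k}\sum_{B\in\mathcal D_k}\Big[\frac34-\sqrt{EN(B)/2}\Big]\\
&\ge\frac{\underline c}{2m_k}\Big[\frac34-\sqrt{\frac{EN}{2M_k}}\Big]\ \ge\ \frac{\underline c}{8m_k}.
\end{aligned}
$$
The third inequality uses Cauchy–Schwarz and $\sum_BN(B)=N$. By the choice of $k$, we have $M_k\le C(1+EN)$. Since $m_k\le2^{k_1+1}M_k^a$, this proves (13).

### A.3 Completing the proof

The arrival time $t_j$ is independent of $(H,X_j,I_j)$. By (12),
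$$EN=\sum_{j<n}p_{j,n}P(I_j=2,\,X_j\notin H)\le2\sigma_n(r).$$
Together with (13) and $\varphi(2s)\ge\varphi(s)/2$, this proves (5).

For a randomized allocation strategy, condition on all indicators $\xi_j$ and all arrival times. These are independent of the prior, the covariates, the errors and the uniformly drawn arms.

- If $\xi_n=1$, the conditional Bayes regret is at least $\frac12\cdot\frac1\ell\cdot\frac34$, by (12).
- If $\xi_n=0$, the arm depends only on $X_n$ and the $K_n$ exploratory observations. The argument of A.2, with only those rewards listed and counted, applies with $N\le K_n$. The conditional Bayes regret is then at least $c\varphi(K_n)$.

Since $\varphi\le1$, in both cases the conditional Bayes regret is at least $c(\xi_n+\varphi(K_n))$ for a suitable $c>0$. Taking expectations and summing over rounds proves (6). ∎
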